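\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ha}{\widehat{\alpha}_{\phi}}
\newcommand{\hb}{\widehat{\alpha}^{\ast}_{\phi}}

\begin{document}

\title[Bootstrap consistency for dual $\phi$-divergence estimates]
{An elementary proof of bootstrap consistency for dual
$\phi$-divergence estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Bouzebda and Cherfi on the
exchangeably weighted bootstrap of dual $\phi$-divergence estimates.
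The computations are made conditionally on the weights, so that the
summands remain independent. Neither the limit theory of bootstrapped
empirical processes nor a combinatorial central limit theorem is used.
Two of the original conditions, and the measurability requirements on
the function classes, turn out to be unnecessary. A sign and a
definition in the original statement are corrected.
\end{abstract}

\maketitle

\section{Introduction}

\noindent The dual representation of a $\phi$-divergence turns it into
an estimation criterion that requires no smoothing of the data. The
resulting family of estimators includes maximum likelihood as well as
robust alternatives [see \citet{Keziou2003}, \citet{LV2006} and
\citet{BK2009}]. Their sampling distributions can be approximated by
giving random weights to the observations. Multinomial weights yield
the bootstrap of \citet{Efron1979}, Dirichlet weights yield that of
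\citet{Rubin1981}, and general exchangeable weights were treated by
\citet{MN1992} and \citet{PW1993}. The main result of \citet{BC2012},
the second theorem of their Section~3, justifies this approximation.
It gives the rate of the bootstrapped estimator, its linear expansion,
and the uniform convergence of its conditional distribution function.

Their proof is modeled on \citet{CH2010} and imports three results:
the bootstrap central limit theorem over Donsker classes
[\citet[Theorem~2.2]{PW1993}], a central limit theorem for
exchangeable sums [\citet[Lemma~4.6]{PW1993}], which goes back to the
work of \citet{Hajek1961} on rank statistics, and the asymptotic
normality of the original estimator [\citet{BK2009}]. For general
estimating equations, \citet{CB2005} avoid empirical processes, but
they assume one more derivative and fourth moments of the weights, and
they also conclude by Lemma~4.6 of Pr{\ae}stgaard and Wellner. The
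recent treatment of cross-fitted estimators by \citet{LH2026} relies
on entropy bounds and a multiplier inequality.

We give a proof that needs none of these results. It has three steps.
\begin{enumerate}
\item The Taylor remainder of the score of a \emph{single} observation
is small in mean. This is the only use of a Donsker condition.
\item The weights are nonnegative and average to one, so the weighted
remainder is just as small in mean. One expansion then serves for the
estimator and for its bootstrap version.
\item Two independent weight vectors, once centered, are nearly
orthogonal. The corresponding weighted sums are therefore
asymptotically independent and normal, which forces the conditional
distribution to converge.
\end{enumerate}
The deepest tool is the continuity theorem for characteristic
functions.

Each of these devices has a history. The first step adapts the
classical proof, by L\'evy's symmetry argument, that a central limit
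theorem in a Banach space forces a weak second moment
[\citet[Chapter~10]{LT1991}]. The second is the classical expansion of
a smooth estimating equation [\citet[Section~5.6]{vdV1998}], carried
out under the joint law of data and weights, as \citet{MK2005} did for
i.i.d.\ weights. For the bootstrapped mean, conditioning on the
weights was used by \citet{AM1996}, who return to the law given the
data through zero-one laws; see also \citet{CMN2012}. We return to it
by the two-copy argument of \citet{Hoeffding1952}, whose role in
bootstrap theory is explained by \citet{BuK2019}. Near orthogonality
is the condition of \citet{DF1984} for random projections, and our
third step is close to the proof of their theorem by \citet{DZ2013},
with the scores in place of a Gaussian matrix. The contribution of
this note is to show that these elementary arguments together give the
whole theorem, without any additional hypothesis.

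Section~\ref{sec:dual} fixes the notation, and Section~\ref{sec:asy}
states the theorem and compares it with the original. Two examples
follow in Section~\ref{sec:ex}. The Appendix contains the proof, with
all three steps written out.

\section{Dual divergence based estimates}\label{sec:dual}

\noindent Let $\{\PP_\alpha:\alpha\in\Theta\}$, $\Theta\subset\RR^d$,
be a parametric model, and let $X_1,X_2,\ldots$ be i.i.d.\ with law
$\PP:=\PP_{\theta_0}$. We use $\PP$ also for the law of the sequence,
and write
\[
\PP f:=\int f\,\dd\PP,\qquad
\PP_nf:=\frac1n\sum_{i=1}^nf(X_i),\qquad
\GG_n:=\sqrt n(\PP_n-\PP).
\]
Fix a smooth, strictly convex function $\phi$ with $\phi(1)=0$, and an
escort parameter $\theta\in\Theta$. With
$\ell_\alpha:=\dd\PP_\theta/\dd\PP_\alpha$, the dual criterion is
\[
h(\theta,\alpha,x):=\int\phi'(\ell_\alpha)\,\dd\PP_\theta
-\ell_\alpha(x)\phi'(\ell_\alpha(x))+\phi(\ell_\alpha(x)),
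\]
where the integral is assumed finite. We denote its gradient and its
Hessian by
\[
\psi_\alpha(x):=\frac{\partial}{\partial\alpha}h(\theta,\alpha,x),
\qquad
\dot\psi_\alpha(x):=\frac{\partial^2}{\partial\alpha^2}
h(\theta,\alpha,x).
\]
The dual $\phi$-divergence estimator $\ha=\ha(\theta)$ maximizes
$\alpha\mapsto\PP_nh(\theta,\alpha,\cdot)$, and its estimating
equation is
\begin{equation}\label{eq:Z}
\PP_n\psi_{\ha}=0.
\end{equation}
The particular form of $h$ plays no part in the proof.

\section{Asymptotic properties}\label{sec:asy}

\noindent Let $W_n=(W_{n1},\ldots,W_{nn})$ be random weights governed
by a probability $\PP_W$. They are independent of the data, and we
work on the product space. Set
\[
\PP_n^\ast f:=\frac1n\sum_{i=1}^nW_{ni}f(X_i),\qquad
\GG_n^\ast:=\sqrt n(\PP_n^\ast-\PP_n).
\]
Replacing $\PP_n$ by $\PP_n^\ast$ gives the bootstrapped estimator
$\hb=\hb(\theta)$ and the equation
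\begin{equation}\label{eq:Zstar}
\PP_n^\ast\psi_{\hb}=0.
\end{equation}
For ease of comparison we list all the conditions of the original
theorem, under their original labels. Those on the weights come from
\citet{PW1993}.
\begin{enumerate}
\item[W.1] Each vector $W_n$ is exchangeable.
\item[W.2] $W_{ni}\geq0$ and $\sum_{i=1}^nW_{ni}=n$.
\item[W.3] $\limsup_n\int_0^\infty\sqrt{\PP_W(W_{n1}\geq t)}\,\dd t
<\infty$.
\item[W.4] $\lim_{\lambda\to\infty}\limsup_n\sup_{t\geq\lambda}
t^2\PP_W(W_{n1}>t)=0$.
\item[W.5] $c_n^2:=n^{-1}\sum_{i=1}^n(W_{ni}-1)^2\to c^2$ in
probability, where $c>0$.
\end{enumerate}
The conditions on the criterion refer to a ball
$B:=\{\alpha:\|\alpha-\theta_0\|\leq\delta\}$ on which
$h(\theta,\cdot,x)$ is twice differentiable. One radius $\delta>0$ is
enough, and the Hessian need not be continuous.
\begin{enumerate}
\item[(A.3)] $V:=\PP\psi_{\theta_0}\psi_{\theta_0}^\top$ and
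$S:=-\PP\dot\psi_{\theta_0}$ exist and are nonsingular.
\item[(A.4)] $\{\psi_\alpha:\alpha\in B\}$ lies in
$M(\PP)\cap L_2(\PP)$ and is $\PP$-Donsker.
\item[(A.5)] $\{\dot\psi_\alpha:\alpha\in B\}$ lies in
$M(\PP)\cap L_2(\PP)$ and is $\PP$-Donsker.
\end{enumerate}
Here $M(\PP)$ is a measurability requirement that we shall not use.
A class is Donsker when $\GG_n$, entry by entry, converges weakly to a
tight Gaussian limit in the space of bounded functions on the class.
From (A.5) we retain only the immediate consequences
\begin{equation}\label{eq:bdd}
\PP\|\dot\psi_{\theta_0}\|^2<\infty,\qquad
\lim_{K\to\infty}\limsup_n
\PP^o\Big(\sup_{\alpha\in B}\|\GG_n\dot\psi_\alpha\|>K\Big)=0.
\end{equation}
The superscript $o$ indicates outer probability or expectation, and
$\|\cdot\|$ is the Euclidean or the operator norm.

For a subset $A$ of the product space, $\PP^o_{W|X}(A)$ is the outer
$\PP_W$-probability of its section at the observed data. A sequence
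$\Delta_n$ is $o^o_{\PP_W}(1)$ in $\PP$-probability if
\[
\lim_n\PP^o\big\{\PP^o_{W|X}(\|\Delta_n\|>\epsilon)>\eta\big\}=0
\quad\text{for all }\epsilon,\eta>0,
\]
and it is $O^o_{\PP_W}(1)$ in $\PP$-probability if
\begin{equation}\label{eq:bigO}
\lim_{M\to\infty}\limsup_n
\PP^o\big\{\PP^o_{W|X}(\|\Delta_n\|\geq M)>\eta\big\}=0
\quad\text{for all }\eta>0.
\end{equation}
Finally, let $\Psi$ be the distribution function of $N(0,\Sigma)$,
where $\Sigma:=S^{-1}V(S^{-1})^\top$. Inequalities between vectors are
read coordinate by coordinate.

\begin{theorem}\label{thm:main}
Let $\ha$ and $\hb$ satisfy \eqref{eq:Z} and \eqref{eq:Zstar}. Suppose
that $\ha\to\theta_0$ and $\hb-\theta_0=o^o_{\PP_W}(1)$, both in
$\PP$-probability. Under {\rm(A.3)}, {\rm(A.5)}, {\rm W.1}, {\rm W.2},
{\rm W.4} and {\rm W.5},
\begin{gather}
\|\hb-\theta_0\|=O^o_{\PP_W}(n^{-1/2}),\label{eq:rate}\\
\sqrt n(\hb-\ha)=S^{-1}\GG_n^\ast\psi_{\theta_0}+o^o_{\PP_W}(1)
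\label{eq:lin}
\end{gather}
in $\PP$-probability. Moreover, in outer $\PP$-probability,
\begin{gather}
\sup_{x\in\RR^d}\Big|\PP^o_{W|X}\Big(\tfrac{\sqrt n}{c}(\hb-\ha)\leq x
\Big)-\Psi(x)\Big|\to0,\label{eq:normal}\\
\sup_{x\in\RR^d}\Big|\PP^o_{W|X}\Big(\tfrac{\sqrt n}{c}(\hb-\ha)\leq x
\Big)-\PP^o\big(\sqrt n(\ha-\theta_0)\leq x\big)\Big|\to0.
\label{eq:cons}
\end{gather}
\end{theorem}

\noindent The proof occupies \S\S\ref{sub:rem}--\ref{sub:proof}. For
measurable estimators the superscripts $o$ may be ignored.

\begin{remark}\label{rem:weak}
The original theorem assumes W.3 and (A.4) as well. Our proof uses W.4
only through
\begin{equation}\label{eq:max}
n^{-1/2}\max_{i\leq n}W_{ni}\to0\quad\text{in probability},
\end{equation}
and it needs \eqref{eq:Z} and \eqref{eq:Zstar} only up to errors that
are $o(n^{-1/2})$ in probability. The identity
$\PP\psi_{\theta_0}=0$, which the original proof takes as known, is
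obtained along the way.
\end{remark}

\begin{remark}\label{rem:corr}
The conclusions are those of \citet{BC2012}, with two corrections.
\begin{itemize}
\item Their statement of \eqref{eq:lin} has $-S^{-1}$. This is a
misprint, as their own proof arrives at $+S^{-1}$.
\item In place of \eqref{eq:bigO} they ask, following \citet{CH2010},
that for each $\eta$ the probability tend to zero for some
\emph{fixed} $M$. Read literally, this excludes even a sequence that
depends only on the data and has a nondegenerate normal limit. The
literal property holds for $\sqrt n(\hb-\ha)$, but not for
$\sqrt n(\hb-\theta_0)$.
\end{itemize}
We check in \S\ref{sub:corr} that both uncorrected assertions fail
whenever the hypotheses hold.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example of the normal location model}
Take $\PP_\alpha=N(\alpha,1)$ and $\phi(x)=-\log x+x-1$. Then
$\psi_\alpha(x)=x-\alpha$ and $S=V=1$. The estimators are the sample
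mean and the weighted mean, whenever these lie in $\Theta$. In that
case $\sqrt n(\hb-\ha)=\GG_n^\ast\psi_{\theta_0}$ exactly, which
illustrates the sign in \eqref{eq:lin}.

\subsection{Example of weights with only two moments}
Let $W_{ni}=n\zeta_i/\sum_{j\leq n}\zeta_j$, where the $\zeta_i$ are
positive and i.i.d., with finite nonzero variance. Conditions W.1 and
W.2 are clear, and the law of large numbers gives W.5 with
$c^2=\operatorname{Var}\zeta_1/(\EE\zeta_1)^2$. Since
$n\PP_W(\zeta_1>\epsilon\sqrt n)\to0$, we also have \eqref{eq:max}.
These weights are therefore admissible by Remark~\ref{rem:weak}. If
$\PP_W(\zeta_1>t)=(t\log t)^{-2}$ for large $t$, Fatou's lemma shows
that they violate W.3.

\section{Appendix}

\noindent It is convenient to have one notion of stochastic order.
For any subset $A$ of the product space put
$\Pr(A):=\EE^o[\PP^o_{W|X}(A)]$. This set function is monotone and
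subadditive, and on measurable sets it is the joint probability. The
symbols $o_p$ and $O_p$ refer to $\Pr$ and obey the usual rules. Since
\[
\eta\,\PP^o\{\PP^o_{W|X}(A)>\eta\}\leq\Pr(A)
\leq\eta+\PP^o\{\PP^o_{W|X}(A)>\eta\},
\]
they mean the same as $o^o_{\PP_W}$ and $O^o_{\PP_W}$ in
$\PP$-probability. We keep the notation $\Pr$ when independent copies
are adjoined.

\subsection{The remainder for one observation}\label{sub:rem}
For a differentiable map $g:B\to\RR^d$ with derivative $\dot g$, and
for $0<r\leq\delta$, let
\[
N_r(g):=\sup_{0<\|t\|\leq r}
\frac{\|g(\theta_0+t)-g(\theta_0)-\dot g(\theta_0)t\|}{\|t\|}.
\]
This is a finite seminorm, and $N_r(g)\downarrow0$ as $r\downarrow0$
by the definition of the derivative. The mean value inequality gives
$N_\delta(g)\leq2\sup_B\|\dot g\|$. The supremum defining $N_r$ may be
restricted to a countable dense set, so the random seminorms below are
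measurable. Put $\omega_r(x):=N_r(\alpha\mapsto\psi_\alpha(x))$.

\begin{lemma}\label{lem:rem}
Under \eqref{eq:bdd}, $\PP\omega_r\to0$ as $r\downarrow0$.
\end{lemma}

\begin{proof}
By dominated convergence it suffices to prove
$\PP\omega_\delta<\infty$. Let $(X_i')$ be an independent copy of the
sample, with empirical process $\GG_n'$, and let
$Y_i(\alpha):=\psi_\alpha(X_i)-\psi_\alpha(X_i')$. The derivative of
$\sum_{i\leq n}Y_i$ is $\sqrt n(\GG_n-\GG_n')\dot\psi_\alpha$. By
\eqref{eq:bdd} there is therefore a $K$ such that, for all large $n$,
\[
\Pr\Big(N_\delta\Big(\sum_{i\leq n}Y_i\Big)>K\sqrt n\Big)\leq\frac14.
\]
The $Y_i$ are independent and symmetric, so this probability is
unchanged if they are given independent random signs. Reversing the
sign of a term of largest seminorm moves the sum by twice that term.
Hence, given the $Y_i$, at least half of the sign patterns produce a
sum of seminorm at least $\max_iN_\delta(Y_i)$. With
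$p_n:=\Pr(N_\delta(Y_1)>K\sqrt n)$, it follows that
\[
1-e^{-np_n}\leq1-(1-p_n)^n
=\Pr\Big(\max_{i\leq n}N_\delta(Y_i)>K\sqrt n\Big)\leq\frac12.
\]
Thus $p_n\leq1/n$, so $\Pr(N_\delta(Y_1)>t)=O(t^{-2})$ and
$N_\delta(Y_1)$ is integrable. By Fubini's theorem it is integrable in
$X_1$ for some fixed value $x'$ of $X_1'$. For that value,
$\omega_\delta(X_1)\leq N_\delta(Y_1)+\omega_\delta(x')$.
\end{proof}

\subsection{One expansion for both estimators}

\begin{lemma}\label{lem:lin}
Assume {\rm(A.3)}, \eqref{eq:bdd}, {\rm W.2} and
$n^{-1}\sum_iW_{ni}^2=O_p(1)$. If $\Delta_n:=\alpha_n-\theta_0=o_p(1)$
and $\PP_n^\ast\psi_{\alpha_n}=o_p(n^{-1/2})$, then
$\PP\psi_{\theta_0}=0$ and
\[
\sqrt n\,\Delta_n=S^{-1}\sqrt n\,\PP_n^\ast\psi_{\theta_0}+o_p(1)
=O_p(1).
\]
\end{lemma}

\begin{proof}
Given the weights, $\PP_n^\ast f$ has mean $\PP f$ for integrable $f$,
and variance $n^{-2}\sum_iW_{ni}^2\operatorname{Var}f(X_1)$ for
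square integrable $f$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\PP_n^\ast f=\PP f+O_p(n^{-1/2}),\qquad f\in L_2(\PP).
\end{equation}
The weights are nonnegative, so on $\{\|\Delta_n\|\leq r\}$ we have,
with $0/0:=0$,
\[
\rho_n:=\frac{\|\PP_n^\ast\psi_{\alpha_n}-\PP_n^\ast\psi_{\theta_0}
+S\Delta_n\|}{\|\Delta_n\|}
\leq\|\PP_n^\ast\dot\psi_{\theta_0}+S\|+\PP_n^\ast\omega_r.
\]
The first term on the right is $o_p(1)$ by \eqref{eq:cheb}, and the
second has mean $\PP\omega_r$. Markov's inequality gives
$\limsup_n\Pr(\rho_n>2\epsilon)\leq\PP\omega_r/\epsilon$. Letting
$r\downarrow0$ and using Lemma~\ref{lem:rem}, we get $\rho_n=o_p(1)$.
Hence
\begin{equation}\label{eq:key}
\Delta_n=S^{-1}\PP_n^\ast\psi_{\theta_0}+o_p(1)\|\Delta_n\|
+o_p(n^{-1/2}).
\end{equation}
In particular $\PP_n^\ast\psi_{\theta_0}=o_p(1)$. By \eqref{eq:cheb}
this forces $\PP\psi_{\theta_0}=0$, and then
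$\PP_n^\ast\psi_{\theta_0}=O_p(n^{-1/2})$. Outside a set of vanishing
probability, the middle term on the right of \eqref{eq:key} has norm
at most $\|\Delta_n\|/2$. Therefore $\Delta_n=O_p(n^{-1/2})$, and that
term is $o_p(n^{-1/2})$.
\end{proof}

\subsection{Two copies of the weights}
Let $u=(u_1,\ldots,u_n)$ be the unit vector with coordinates
$u_i:=(W_{ni}-1)/(c_n\sqrt n)$, and put $u:=0$ if $c_n=0$.

\begin{lemma}\label{lem:clt}
Assume {\rm W.1}, {\rm W.2}, {\rm W.4} and {\rm W.5}. Let
$\xi_i=\xi(X_i)$ be centered with nonsingular covariance $\Sigma$. Put
$T_n:=\sum_iu_i\xi_i$ and $F_n(x):=\PP_{W|X}(T_n\leq x)$. Then
$\sup_x|F_n(x)-\Psi(x)|\to0$ in probability.
\end{lemma}

\begin{proof}
By W.4,
\[
\PP_W\Big(\max_iW_{ni}>\epsilon\sqrt n\Big)
\leq n\PP_W(W_{n1}>\epsilon\sqrt n)\to0,
\]
which is \eqref{eq:max}. Together with W.5, this gives
$\max_i|u_i|\to0$ and $\|u\|\to1$ in probability. Let $u'$ be a copy
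of $u$, independent of $u$ and of the data. By exchangeability
$a:=\EE u_1^2\leq1/n$, and $\EE u_iu_j=-a/(n-1)$ for $i\neq j$ because
$\sum_ju_j=0$. Consequently
\begin{equation}\label{eq:orth}
\EE(u^\top u')^2=\sum_{i,j}(\EE u_iu_j)^2=\frac{n^2a^2}{n-1}
\leq\frac1{n-1}.
\end{equation}

Put $T_n':=\sum_ju_j'\xi_j$, fix $s,t\in\RR^d$, and let
$v_j:=u_js+u_j't$. Then $\max_j\|v_j\|=o_p(1)$ and
$\sum_j\|v_j\|^2\leq2\|s\|^2+2\|t\|^2$. The characteristic function of
$\xi_1$ satisfies $\chi(v)=\exp\{-\frac12v^\top\Sigma v+o(\|v\|^2)\}$
as $v\to0$. Therefore
\begin{align*}
\EE\big[e^{\mathrm{i}(s^\top T_n+t^\top T_n')}\,\big|\,u,u'\big]
&=\prod_j\chi(v_j)
=\exp\Big\{-\frac12\sum_jv_j^\top\Sigma v_j\Big\}+o_p(1),\\
\sum_jv_j^\top\Sigma v_j
&=\|u\|^2s^\top\Sigma s+2(u^\top u')s^\top\Sigma t
+\|u'\|^2t^\top\Sigma t.
\end{align*}
By \eqref{eq:orth}, the last expression tends in probability to
$s^\top\Sigma s+t^\top\Sigma t$. Bounded convergence and the
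continuity theorem show that $(T_n,T_n')$ converges in law to a pair
of independent $N(0,\Sigma)$ vectors.

Given the data, $T_n$ and $T_n'$ are independent with distribution
function $F_n$. So, for every $x\in[-\infty,\infty]^d$,
\begin{align*}
\EE F_n(x)&=\Pr(T_n\leq x)\to\Psi(x),\\
\EE F_n(x)^2&=\Pr(T_n\leq x,\,T_n'\leq x)\to\Psi(x)^2,
\end{align*}
and $F_n(x)\to\Psi(x)$ in $L_2$. Uniformity follows by P\'olya's
argument. If $\Gamma_m$ is the finite grid formed by the marginal
quantiles of $\Psi$ of orders $0,1/m,\ldots,1$, then monotonicity
gives $\sup|F_n-\Psi|\leq\max_{\Gamma_m}|F_n-\Psi|+d/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}
By W.2 and W.5, $n^{-1}\sum_iW_{ni}^2=1+c_n^2=O_p(1)$. Apply
Lemma~\ref{lem:lin} to $\hb$, and then to $\ha$ with all weights equal
to one. The vectors $\xi_i:=S^{-1}\psi_{\theta_0}(X_i)$ are centered
with covariance $\Sigma$, and
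\begin{align}
\sqrt n(\hb-\theta_0)&=n^{-1/2}\sum_iW_{ni}\xi_i+o_p(1)=O_p(1),
\label{eq:e1}\\
\sqrt n(\ha-\theta_0)&=n^{-1/2}\sum_i\xi_i+o_p(1).\label{eq:e2}
\end{align}
The first line contains \eqref{eq:rate}, and the difference of the two
is \eqref{eq:lin}.

Put $Z_n:=(\sqrt n/c)(\hb-\ha)$. Then \eqref{eq:lin} reads
$Z_n=(c_n/c)T_n+o_p(1)$. Since
$\EE\|T_n\|^2\leq\operatorname{tr}\Sigma$, condition W.5 gives
$Z_n-T_n=o_p(1)$. For $\epsilon>0$, let
$\pi_n:=\PP^o_{W|X}(\|Z_n-T_n\|>\epsilon)$ and
$\mathbf 1:=(1,\ldots,1)^\top$. Then $\pi_n\to0$ in outer probability,
and for all $x$,
\[
F_n(x-\epsilon\mathbf 1)-\pi_n\leq\PP^o_{W|X}(Z_n\leq x)
\leq F_n(x+\epsilon\mathbf 1)+\pi_n.
\]
Lemma~\ref{lem:clt} and the uniform continuity of $\Psi$ yield
\eqref{eq:normal}. By the ordinary central limit theorem, the same
grid and the same two-sided bound apply to \eqref{eq:e2} and give
\[
\sup_x\big|\PP^o\big(\sqrt n(\ha-\theta_0)\leq x\big)-\Psi(x)\big|
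\to0.
\]
The triangle inequality now gives \eqref{eq:cons}.\hfill$\Box$

\subsection{Proof of Remark \ref{rem:corr}}\label{sub:corr}
If \eqref{eq:lin} also held with $-S^{-1}$, subtraction would give
$c_nT_n=o_p(1)$. This contradicts W.5 and Lemma~\ref{lem:clt}.

Next, $\PP_{W|X}(T_n\notin(-L,L]^d)$ converges in probability to the
corresponding normal probability, which is below $\eta/2$ for large
$L$. Since $Z_n-T_n=o_p(1)$, the sequence $\sqrt n(\hb-\ha)$ has the
literal property. Suppose that $\sqrt n(\hb-\theta_0)$ had it too.
Take $\eta=1/3$, and let $M$ and $M'$ be the two constants. For all
data outside a set of vanishing probability, some value of the weights
would satisfy both bounds, and so $\sqrt n\|\ha-\theta_0\|<M+M'$. This
contradicts the nondegenerate normal limit in
\eqref{eq:e2}.\hfill$\Box$

\end{document}
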